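\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Flow}{F_{\mathrm{low}}}

\title{Learning Arbitrary Two-layer Networks from Noisy Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in learning theory is whether a two-layer neural network can be reconstructed efficiently from black-box access. Existing polynomial-time algorithms either use exact values of a ReLU network or require the neurons to point in well-separated directions. We show that neither condition is needed. Let $f$ be any $1$-Lipschitz two-layer network of width $n$ on $\RR^d$, with unknown Lipschitz activations, whose values can be queried up to an adversarial error $\eta$. In time polynomial in $d$, $n$ and $1/\eps$, we find a network $h$ consisting of at most $n$ neurons and an affine term such that
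\[
\sup_{\|x\|\le 1}|h(x)-f(x)|\le \eps+\widetilde O(n)\,\eta .
\]
No assumption is made on the weights, and the number of queries is nearly linear in $d$. The factor in front of $\eta$ is optimal up to a logarithm. We also give a polynomial-time algorithm for networks whose units depend on a fixed number of directions, such as gated and maxout units.
\end{abstract}

\section{Introduction}
By a two-layer network of width $n$ we mean a function
\begin{equation}\label{eq:net}
f(x)=\sum_{i=1}^n\sigma_i(v_i^Tx),\qquad x\in\RR^d,
\end{equation}
where $v_1,\dots,v_n$ are unit vectors and $\sigma_1,\dots,\sigma_n:\RR\to\RR$ are Lipschitz. Biases, outer weights and the lengths of the inner weights are absorbed into the activations $\sigma_i$, which are unknown and may all be different. The choice $\sigma_i(t)=c_i(t+b_i)_+$, with $t_+=\max(t,0)$, gives ReLU networks.

Learning such networks from random examples appears to be intractable. There are superpolynomial statistical query lower bounds for Gaussian inputs \cite{DKKZ20}, and cryptographic hardness results for other distributions \cite{DV21}. This motivates letting the learner choose its inputs, which is also the setting of model extraction \cite{TZJRR16}.

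\begin{definition}
An \emph{$\eta$-oracle} for $f$ is any function $\tilde f:\RR^d\to\RR$ with $|\tilde f(x)-f(x)|\le\eta$ for all $x$. A \emph{query} is one evaluation of $\tilde f$. The \emph{uniform error} of a hypothesis $h$ is $\sup_{\|x\|\le1}|h(x)-f(x)|$.
\end{definition}

A hypothesis with small uniform error is accurate under every input distribution on the unit ball at once.

Most query algorithms assume that the weights are nondegenerate. The algorithms of \cite{MSDH19} for ReLU and of \cite{FVD21} for smooth activations need linearly independent directions, and that of \cite{DG23} needs a ReLU network in general position. Chen, Klivans and Meka \cite{CKM21} gave the first polynomial-time algorithm free of such conditions. It is specific to ReLU, uses exact answers, and controls the mean square error under the Gaussian distribution. General activations and noise are allowed in \cite{DKKTZ24}, again for the Gaussian mean square error, but the running time there is exponential in $1/\eps$.

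For general activations and the uniform error, the best result that we know of rests on the following condition.

\begin{definition}
The network \eqref{eq:net} is \emph{$\gamma$-separated} if the sine of the angle between $v_i$ and $v_l$ is at least $\gamma$ whenever $i\ne l$.
\end{definition}

Liu \cite{Liu25} showed that a $\gamma$-separated network with $L$-Lipschitz activations can be learned to uniform error $\eps$ in time polynomial in $d,n,L,1/\eps$ and $1/\gamma$, provided that $1/\eta$ exceeds a polynomial in the same quantities. Separation is used there to keep a search in Fourier space from branching. It is necessary for identifying every direction, but Liu remarks that it might not be necessary for recovering the function.

One cannot remove the condition simply by perturbing or merging close neurons. Turning a direction by an angle $\gamma$ can change $f(x)$ by about $\gamma\|x\|$, while the search resolves that angle using queries of norm larger than $1/\gamma$. The change is then far above the permitted noise.

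\subsection{Our Contribution}
Is every two-layer network learnable from noisy queries in polynomial time? Our main result says that it is. Running times count real arithmetic operations and queries.

\begin{theorem}\label{thm:main}
Let $f$ be a $1$-Lipschitz function of the form \eqref{eq:net}. Let $\eps,\delta\in(0,1/2]$, $\eta\ge0$, and $N=n\log(2d)/(\eps\delta)$. There is an algorithm which, given $d,n,\eps,\delta,\eta$ and an $\eta$-oracle for $f$, makes $dN^{O(1)}$ nonadaptive queries of norm at most $\sqrt d\,N^{O(1)}$ and runs in time $(dN)^{O(1)}$. With probability at least $1-\delta$ it returns
\[
h(x)=c+\hat w^Tx+\sum_{j=1}^{n'}h_j(\hat v_j^Tx),\qquad n'\le n,
\]
where each $h_j$ is piecewise linear, each $\hat v_j$ is within $\eps$ of some $\pm v_i$, and
\begin{equation}\label{eq:main}
\sup_{\|x\|\le1}|h(x)-f(x)|\le\eps+Cn\eta\log N
\end{equation}
for an absolute constant $C$. For ReLU networks, $h$ can be taken to be an affine function plus at most $n$ ReLU neurons.
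\end{theorem}

Only the Lipschitz constant of $f$ itself matters. The neurons may be arbitrarily close to each other, and they may outnumber the dimension. An $L$-Lipschitz network on the ball of radius $R$ is handled by applying the theorem to $f(Rx)/(LR)$.

Theorem \ref{thm:main} improves on \cite{Liu25} even for separated networks: it tolerates noise of order $\eps/(n\log N)$, which is almost independent of $d$. On the other hand, our running time is polynomial in $1/\delta$, whereas Liu's is polynomial in $\log(1/\delta)$. The pointwise median of independent runs restores the latter dependence, but is no longer a two-layer network.

Our second result covers units with several inputs and activations of polynomial growth, at the price of a wider hypothesis.

\begin{theorem}\label{thm:multi}
Fix integers $r\ge1$ and $p\ge0$. Let $f(x)=\sum_{i=1}^n\sigma_i(V_i^Tx)$ with arbitrary $V_i\in\RR^{d\times r}$ and $\sigma_i:\RR^r\to\RR$. Suppose that $f$ is locally Lipschitz and that, for some $L\ge1$,
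\[
|f(x)|+\|\nabla f(x)\|\le L(1+\|x\|)^p\quad\text{for almost every }x.
\]
Let $\eps,\delta\in(0,1/2]$ and $N=dnL/(\eps\delta)$. There are a constant $C=C(r,p)$ and an algorithm which, given these parameters and an $N^{-C}$-oracle for $f$, runs in time $N^{C}$ and, with probability at least $1-\delta$, returns a two-layer cosine network of uniform error at most $\eps$.
\end{theorem}

Examples are ReLU$^s$ neurons ($r=1$, $p=s$), gated units $(w^Tx)\sigma(v^Tx)$ such as SwiGLU ($r=p=2$), and maxout units with $r$ pieces ($p=1$). The exponent has to grow with $r$, since a single unit can be any Lipschitz function of $r$ variables.

The proofs use several known ideas. The Fourier transform of a neuron is carried by a line; see, e.g., \cite{ES16,Wu23}. Liu \cite{Liu25} exploits this fact algorithmically. That paper also uses a random plane to tell directions apart, and treats the lowest frequencies as a linear term. Hashing frequencies into buckets and reading a frequency from a phase are standard in sparse Fourier transforms \cite{HIKP12}. Recovering a signal without resolving its frequencies was achieved in one dimension in \cite{CKPS16}. The filter in Section \ref{sec:main} is a sum of shearlet multipliers \cite{GKL06}.

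What is new is that collisions are allowed. Our filter sends each neuron to at most two buckets, and all neurons in one bucket are so nearly parallel that, on the unit ball, they act as a single neuron. Each bucket can then be learned separately, with no search tree.

\paragraph*{Tightness.}
The number of queries is nearly optimal in $d$, because linear functions already require $\Omega(d)$ of them. The next proposition addresses the noise and the size of the queries.

\begin{proposition}\label{pro:tight}
Let $d,n\ge3$. Consider any randomized, adaptive algorithm that makes at most $Q$ queries.
\begin{itemize}
\item[(a)] Let $0<\eta\le1/(n^4d)$, let $\ell\ge1$ be an integer, and suppose that $16Q\le\min(2^d,\eta^{-\ell/2})$. Then for some $1$-Lipschitz ReLU network of width at most $n$ and some $\eta$-oracle, the uniform error is at least $\lfloor n/3\rfloor\eta/\ell$ with probability at least $7/16$.
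\item[(b)] Suppose that all queries have norm at most $\rho$ and that $8Q\le e^{d/(8\rho^2)}$. Then for some $1$-Lipschitz ReLU neuron, queried exactly, the uniform error is at least $1/2$ with probability at least $7/16$.
\end{itemize}
\end{proposition}

When $Q$ is polynomial in $d$, $n$ and $1/\eta$, the integer $\ell$ in (a) can be taken constant. Thus the factor $n\log N$ in \eqref{eq:main} is optimal up to the logarithm. By (b), a polynomial-time learner must leave the unit ball and use queries of norm $\Omega(\sqrt{d/\log Q})$.

\section{Proofs}
\paragraph*{Notation.}
We write $X\lesssim Y$ or $X=O(Y)$ for an inequality up to an absolute constant, and $B_R$ for the closed Euclidean ball of radius $R$ about the origin. The Fourier transform is $\widehat g(\xi)=\int g(x)e^{-\ii\xi^Tx}\dd x$, extended to tempered distributions.

Let $\chi$ be the convolution of the indicator of $[-1/2,1/2]$ with the standard mollifier supported in $[-1/4,1/4]$. Then $\chi$ is smooth and even, $0\le\chi\le1$, and
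\[
\chi=1\text{ on }[-\tfrac14,\tfrac14],\qquad \chi=0\text{ outside }(-\tfrac34,\tfrac34),\qquad \sum_{m\in\ZZ}\chi(\cdot-m)=1 .
\]
Let $\psi$ be the real, even Schwartz function with $\widehat\psi=\chi$, and put $\psi_t(y)=\psi(y/t)/t$. For a Lipschitz function $\phi:\RR\to\RR$, the identities $\int\psi=1$ and $(\psi_t*\phi)''=\psi_t'*\phi'$ give
\begin{equation}\label{eq:smooth}
\|\psi_t*\phi-\phi\|_\infty\lesssim t\Lip(\phi),\qquad \|(\psi_t*\phi)''\|_\infty\lesssim \Lip(\phi)/t .
\end{equation}
For $v$ uniform on the unit sphere and a fixed unit vector $\nu$, we use the standard estimates
\begin{equation}\label{eq:sphere}
\PP(v^T\nu\ge t)\le e^{-dt^2/2},\qquad \PP(|v^T\nu|\le t)\le t\sqrt d\quad(\text{the latter for }d\ge3).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}
If $\eta\ge1$, the constant $\tilde f(0)$ has uniform error at most $2\eta$. We therefore assume $\eta\le1$. After subtracting $\tilde f(0)$ from $f$ and from all answers, we have $|f(0)|\le\eta\le1$.

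We first construct a filter whose action on one neuron is known exactly.

\begin{lemma}\label{lem:filter}
Let $T=2^J$ for an integer $J\ge1$, and let $k=\psi_{1/T}-\psi_T$. There is a real Schwartz function $K$ on $\RR^2$, with $\|K\|_{L^1}\lesssim\log T$ and $|K(y)|+\|\nabla K(y)\|\le T^{O(1)}(1+\|y\|)^{-4}$, such that for all Lipschitz $\phi:\RR\to\RR$ and all $t,\lambda\in\RR$,
\begin{equation}\label{eq:filter}
\int_{\RR^2}K(y)\,\phi(t+y_1+\lambda y_2)\dd y=\chi(\lambda)\,(k*\phi)(t).
\end{equation}
\end{lemma}

\begin{proof}
Define $K_0$ by $\widehat K_0(\omega)=(\chi(\omega_1)-\chi(2\omega_1))\chi(\omega_2/\omega_1)$. The first factor vanishes unless $1/8\le|\omega_1|\le3/4$. Hence $\widehat K_0$ is smooth, compactly supported, real and even. Let
\[
K(y)=\sum_{j=-J}^{J-1}4^{-j}K_0(2^{-j}y).
\]
All summands have the same $L^1$ norm and $K_0$ is a Schwartz function, so both bounds hold. On the Fourier side the sum telescopes:
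\[
\widehat K(\omega)=\big(\chi(\omega_1/T)-\chi(T\omega_1)\big)\chi(\omega_2/\omega_1)=\widehat k(\omega_1)\chi(\omega_2/\omega_1).
\]
The function $s\mapsto\int K(s-\lambda y_2,y_2)\dd y_2$ has Fourier transform $\widehat K(\omega,\lambda\omega)=\chi(\lambda)\widehat k(\omega)$, so it equals $\chi(\lambda)k$. Substituting $s=y_1+\lambda y_2$ and using that $k$ is even gives \eqref{eq:filter}.
\end{proof}

Next we transfer the Lipschitz bound from the network to its neurons.

\begin{lemma}\label{lem:normal}
After merging parallel neurons and adding a linear function to each activation, we can write $f(x)=\sum_{i=0}^n\sigma_i(v_i^Tx)$, where $\|v_0\|=1$, $\sigma_0$ is linear, and $\sum_{i=0}^n\Lip(\sigma_i)\le2n+1$.
\end{lemma}

\begin{proof}
After merging, no two directions are parallel. (Neurons that disappear can be restored at the end with zero activation.) Fix $i$, and choose $e\perp v_i$ with $\beta_l:=v_l^Te\ne0$ for all $l\ne i$. For $Y>0$, the function
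\[
x\mapsto\frac1Y\int_0^Y\big(f(x+ye)-f(ye)\big)\dd y
\]
is $1$-Lipschitz. Neuron $i$ contributes $\sigma_i(v_i^Tx)-\sigma_i(0)$ to it. With $s=v_l^Tx$, a neuron $l\ne i$ contributes
\[
\frac1{\beta_lY}\int_0^s\big(\sigma_l(\beta_lY+t)-\sigma_l(t)\big)\dd t
=s\,\frac{\sigma_l(\beta_lY)-\sigma_l(0)}{\beta_lY}+o(1)\qquad(Y\to\infty).
\]
The quotients on the right are bounded, so they converge along a common sequence. Thus $\sigma_i(v_i^Tx)$ plus some linear function of $x$ is $1$-Lipschitz. Restricting to $x=tv_i$ shows that $\sigma_i(t)+c_it$ is $1$-Lipschitz for some $c_i$. Make this replacement for each $i$. The remainder of $f$ is linear and $(n+1)$-Lipschitz, and we call it $\sigma_0(v_0^Tx)$.
\end{proof}

The algorithm draws independent $a,b\sim\mathcal N(0,I_d)$ and a uniformly random orthogonal basis $z_1,\dots,z_d$ with $\|z_j\|=\sqrt d$. For the analysis, define
\[
u_i=\frac{v_i}{a^Tv_i},\qquad \phi_i(t)=\sigma_i\big((a^Tv_i)\,t\big),\qquad s_i=b^Tu_i .
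\]
Then $f(x)=\sum_i\phi_i(u_i^Tx)$ and $a^Tu_i=1$. The number $s_i$ serves as the hash value of neuron $i$.

\begin{lemma}\label{lem:random}
Let $\kappa=C_0n^2\log(2d)/\delta$ for a large absolute constant $C_0$. With probability at least $1-\delta$, we have $\|a\|,\|b\|\le\kappa\sqrt d$ and, for all $i,l,j$,
\begin{gather}
\kappa^{-1}\le|a^Tv_i|\le\kappa,\qquad |b^Tv_i|\le\kappa,\qquad |z_j^Tv_i|\le\kappa,\label{eq:e1}\\
\|u_i-u_l\|\le\kappa|s_i-s_l|,\qquad |z_j^T(u_i-u_l)|\le\kappa\|u_i-u_l\|.\label{eq:e2}
\end{gather}
\end{lemma}

\begin{proof}
A standard Gaussian variable has modulus outside $[1/\kappa,\kappa]$ with probability $O(1/\kappa)$. This applies to $a^Tv_i$ and $b^Tv_i$. Conditionally on $a$, it also applies to $(s_i-s_l)/\|u_i-u_l\|$ whenever $u_i\ne u_l$. The bounds on $\|a\|$ and $\|b\|$ each fail with probability at most $\kappa^{-2}$ by Markov's inequality. By \eqref{eq:sphere}, each bound involving $z_j$ fails with probability at most $2e^{-\kappa^2/2}$. The total is $O(n^2/\kappa+n^2de^{-\kappa^2/2})\le\delta$.
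\end{proof}

The algorithm stops if $a$ or $b$ is too long, and from now on we work on the event of Lemma \ref{lem:random}. In particular,
\begin{equation}\label{eq:bounds}
\kappa^{-1}\le\|u_i\|\le\kappa,\qquad |s_i|\le\kappa^2,\qquad |z_j^Tu_i|\le\kappa^2,\qquad \sum_i\Lip(\phi_i)\le\kappa^2 .
\end{equation}
For a small absolute constant $c_0>0$, set
\[
\tau=\frac{c_0\eps}{n},\qquad \Lambda=2\|\psi\|_{L^1}\kappa^2,\qquad S=\frac{\Lambda\kappa^2}{\tau},\qquad M=2S^2,
\]
and let $T$ be the least power of two with $T\ge\kappa^6/\tau$. The numbers $1/\tau,\Lambda,S,M,T$ are all $N^{O(1)}$. Note that $\sum_i\Lip(k*\phi_i)\le\Lambda$.

For integers $m$ with $|m|\le M\kappa^2+1$, define the \emph{buckets} and the low-frequency part by
\[
F_m(x)=\int_{\RR^2}K(y)f\big(x+y_1a+y_2(Mb-ma)\big)\dd y,\qquad
\Flow(x)=\int_\RR\psi_T(y)f(x+ya)\dd y .
\]
Let $I_m=\{1\le i\le n:|Ms_i-m|<1\}$. Since $\phi_0$ is linear, $k*\phi_0=0$. Lemma \ref{lem:filter} with $\lambda=Ms_i-m$ therefore gives
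\begin{equation}\label{eq:bucket}
F_m(x)=\sum_{i\in I_m}\chi(Ms_i-m)(k*\phi_i)(u_i^Tx),\qquad \Flow(x)=\sum_{i=0}^n(\psi_T*\phi_i)(u_i^Tx).
\end{equation}
Each index lies in at most two sets $I_m$, and these are consecutive. So at most $2n$ of the sets are nonempty. Moreover $\Flow(x)+\sum_mF_m(x)=\sum_i(\psi_{1/T}*\phi_i)(u_i^Tx)$, and \eqref{eq:smooth} yields
\begin{equation}\label{eq:decomp}
\Big\|f-\Flow-\sum_mF_m\Big\|_\infty\lesssim\kappa^2/T\le\tau .
\end{equation}

\begin{lemma}\label{lem:eval}
Let $\theta=\tau+C_1\eta\log T$ for a large absolute constant $C_1$. Let $x=t_1a+t_2z_j$ with $|t_1|,|t_2|\le\kappa^2S$. Then each of $F_m(x)$ and $\Flow(x)$ can be computed to within $\theta$ in time $dN^{O(1)}$, from $N^{O(1)}$ nonadaptive queries of norm at most $\sqrt d\,N^{O(1)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:bounds}, the function $(t_1,t_2,t_3)\mapsto f(t_1a+t_2z_j+t_3b)$ is $O(\kappa^4)$-Lipschitz, and its modulus at zero is at most $1$. Hence the integrand defining $F_m(x)$ is $N^{O(1)}$-Lipschitz in $y$ and bounded by $N^{O(1)}(1+\|y\|)^{-3}$. A Riemann sum over a square of side $N^{O(1)}$, with mesh $N^{-O(1)}$, is thus within $\tau$ of $F_m(x)$, and the absolute values of its weights add up to at most $\|K\|_{L^1}+1$. The weights are needed only to inverse polynomial accuracy, which quadrature of $\widehat K_0$ provides. Replacing $f$ by $\tilde f$ changes the sum by $O(\eta\log T)$. The same argument applies to $\Flow$.
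\end{proof}

We denote the computed values by $\tilde F_m$ and $\tilde F_{\mathrm{low}}$. The \emph{profile} of bucket $m$ is the $\Lambda$-Lipschitz function
\[
\Phi_m(t)=F_m(ta)=\sum_{i\in I_m}\chi(Ms_i-m)(k*\phi_i)(t).
\]
If $I_m\ne\emptyset$, comparison with \eqref{eq:bucket} shows that for all $u,x\in\RR^d$,
\begin{equation}\label{eq:compare}
|F_m(x)-\Phi_m(u^Tx)|\le\Lambda\max_{l\in I_m}|(u_l-u)^Tx| .
\end{equation}
The following lemma takes the place of a separation assumption.

\begin{lemma}\label{lem:single}
Let $i\in I_m$. Then $|F_m(x)-\Phi_m(u_i^Tx)|\le\tau$ for $x\in B_1$, and also for $x=t(z_j-ca)$ with $|t|\le S$ and $c\in\RR$.
\end{lemma}

\begin{proof}
For $l\in I_m$, \eqref{eq:e2} gives $\|u_l-u_i\|\le2\kappa/M$ and $|z_j^T(u_l-u_i)|\le2\kappa^2/M$. Also $a^T(u_l-u_i)=0$. In both cases the right side of \eqref{eq:compare} with $u=u_i$ is at most $2\Lambda\kappa^2S/M=\tau$.
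\end{proof}

We now learn one bucket. All grids below have $N^{O(1)}$ points and mesh at most $1/M$, and they contain the endpoints of their intervals. Let $\tilde\Phi_m$ be the piecewise linear interpolant of $t\mapsto\tilde F_m(ta)$ on a grid of $[-\kappa,\kappa]$. Then
\begin{equation}\label{eq:profile}
|\tilde\Phi_m-\Phi_m|\le\theta+\Lambda/M\le2\theta\quad\text{on }[-\kappa,\kappa].
\end{equation}
Call $m$ \emph{active} if $\max_{|t|\le\kappa}|\tilde\Phi_m(t)-\tilde\Phi_m(0)|>14\theta$. By \eqref{eq:profile},
\begin{equation}\label{eq:active}
\max_{|t|\le\kappa}|\Phi_m(t)-\Phi_m(0)|\ \begin{cases}>10\theta&\text{if $m$ is active},\\ \le18\theta&\text{otherwise.}\end{cases}
\end{equation}
In particular, $I_m\ne\emptyset$ for every active $m$.

\begin{lemma}\label{lem:direction}
For active $m$, a fixed list of $dN^{O(1)}$ values of $\tilde F_m$ suffices to compute, in polynomial time, a vector $\hat u_m\in B_\kappa$ with $\|\hat u_m-u_i\|\le\kappa/S$ for all $i\in I_m$.
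\end{lemma}

\begin{proof}
Fix $j$. We search for a direction $z_j-ca$ along which the bucket is nearly constant. For $c$ in a grid of $[-\kappa^2,\kappa^2]$, let
\[
D(c)=\max_t\big|\tilde F_m(t(z_j-ca))-\tilde F_m(0)\big|,
\]
where $t$ ranges over a grid of $[-S,S]$. Let $\hat c_j$ minimize $D$.

Take $i\in I_m$ and put $c^*=z_j^Tu_i\in[-\kappa^2,\kappa^2]$. By Lemmas \ref{lem:eval} and \ref{lem:single}, the term indexed by $t$ is within $2\theta+\tau\le3\theta$ of $|\Phi_m(t(c^*-c))-\Phi_m(0)|$. For the grid point $c$ nearest to $c^*$, this gives
\[
D(c)\le3\theta+\Lambda S/M\le4\theta .
\]
If instead $|c-c^*|\ge\kappa/S$, then every point of $[-\kappa,\kappa]$ is within $2\kappa^2/M\le\tau/\Lambda$ of one of the numbers $t(c^*-c)$. By \eqref{eq:active}, we then have $D(c)>10\theta-\tau-3\theta\ge6\theta$. Therefore $|\hat c_j-z_j^Tu_i|<\kappa/S$.

Since the vectors $z_j/\sqrt d$ are orthonormal,
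\[
\Big\|\frac1d\sum_j\hat c_jz_j-u_i\Big\|^2=\frac1d\sum_j(\hat c_j-z_j^Tu_i)^2\le\frac{\kappa^2}{S^2}.
\]
Let $\hat u_m$ be the projection of $d^{-1}\sum_j\hat c_jz_j$ onto $B_\kappa$. As $u_i\in B_\kappa$, projecting does not increase the distance.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:main}.}
Split the active integers into maximal runs $G$ of consecutive integers, and let $I_G=\bigcup_{m\in G}I_m$. These sets are nonempty and pairwise disjoint, so there are at most $n$ runs. Their total length is at most $2n$. Let $\hat u_G=\hat u_m$ for the first $m\in G$. The algorithm returns
\[
h(x)=\hat w^Tx+\sum_Gh_G(\hat u_G^Tx),
\]
together with the constant subtracted at the start, where
\[
h_G(t)=\sum_{m\in G}\big(\tilde\Phi_m(t)-\tilde\Phi_m(0)\big),\qquad
\hat w=\frac1d\sum_j\big(\tilde F_{\mathrm{low}}(z_j)-\tilde F_{\mathrm{low}}(0)\big)z_j .
\]
Each $h_G$ is extended linearly beyond $[-\kappa,\kappa]$. We make the queries of Lemma \ref{lem:direction} for every $m$, active or not. The algorithm is then nonadaptive, and Lemma \ref{lem:eval} gives the stated resource bounds.

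\emph{Directions.} The hash values of the indices in $I_G$ differ by at most $3n/M$. By \eqref{eq:e2} and Lemma \ref{lem:direction},
\begin{equation}\label{eq:run}
\|\hat u_G-u_i\|\le\kappa/S+3n\kappa/M\le2\kappa/S\qquad(i\in I_G).
\end{equation}
Since $\|u_i\|\ge1/\kappa$, the vector $\hat u_G$ is nonzero and its normalization is within $4\kappa^2/S\le\eps$ of $\pm v_i$. Its length can be absorbed into $h_G$.

\emph{Error.} Let $x\in B_1$. If $m\in G$, then \eqref{eq:compare}, \eqref{eq:profile} and \eqref{eq:run} give
\[
\big|F_m(x)-F_m(0)-\tilde\Phi_m(\hat u_G^Tx)+\tilde\Phi_m(0)\big|\le2\Lambda\kappa/S+4\theta\le6\theta .
\]
If $m$ is inactive and $I_m\ne\emptyset$, then $|F_m(x)-F_m(0)|\le19\theta$ by Lemma \ref{lem:single} and \eqref{eq:active}. If $I_m=\emptyset$, then $F_m=0$ and $m$ is inactive, so it contributes no error.

For the low frequencies, let $w=\nabla\Flow(0)$. By \eqref{eq:smooth}, \eqref{eq:bounds} and \eqref{eq:bucket},
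\[
|\Flow(x')-\Flow(0)-w^Tx'|\lesssim\frac{\kappa^2}{T}\max_i|u_i^Tx'|^2\le\tau
\qquad\text{for }x'\in B_1\cup\{z_1,\dots,z_d\}.
\]
Hence $|z_j^T(\hat w-w)|\lesssim\theta$ for every $j$, and so $\|\hat w-w\|\lesssim\theta$. Applying \eqref{eq:decomp} at $x$ and at $0$, and recalling that $|f(0)|\le\eta$, we obtain
\[
|h(x)-f(x)|\lesssim n\theta=c_0\eps+C_1n\eta\log T .
\]
The implied constant does not depend on $c_0$. Taking $c_0$ small enough proves \eqref{eq:main}.

\emph{ReLU networks.} In this case the $\phi_i$ are piecewise linear, with at most $n$ breakpoints in total. By \eqref{eq:smooth}, on $[-\kappa,\kappa]$ the function $k*\phi_i$ is within $O(\kappa^2\Lip(\phi_i)/T)$ of $\phi_i$ minus an affine function. Together with \eqref{eq:profile}, this puts $h_G$ within $C_2|G|\theta$ of a continuous piecewise linear function whose breakpoints are among those of $\phi_i$, $i\in I_G$. Here $C_2$ is an absolute constant.

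Given a piecewise linear function on an interval and a tolerance, the algorithm of Imai and Iri \cite{II86} finds in linear time a continuous piecewise linear function within that uniform distance and with the fewest breakpoints. Apply it to each $h_G$ on $[-\kappa,\kappa]$ with tolerance $C_2|G|\theta$. The error increases by $O(n\theta)$. Since the sets $I_G$ are disjoint, at most $n$ breakpoints remain, and each is realized by one ReLU neuron. \qed

\subsection{Proof of Theorem \ref{thm:multi}}
We now hash frequencies instead of directions. In this subsection, $X\preceq Y$ means $X\le N^{C'}Y$ for a constant $C'$ depending only on $r$ and $p$, and exponents written as $O(1)$ may also depend on $r$ and $p$. Put
\[
q=2r,\qquad J=2p+2q+1,\qquad \theta=T^{-2q-1},
\]
so that $T^{2p-J-1}=\theta/T$. The parameter $T\ge J+1$ is chosen last, and the factors hidden in $\preceq$ never depend on it.

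\paragraph*{Hashing.}
Let $E_i$ be the column space of $V_i$. We claim that the tempered distribution $\widehat f$ is supported in $\bigcup_iE_i$. For $\xi_0$ outside this union, choose $y_i\perp E_i$ with $y_i^T\xi_0=\pi$. The finite difference with step $y_i$ annihilates the $i$-th unit. Hence $\prod_i(1-e^{\ii y_i^T\xi})\widehat f=0$. The product does not vanish near $\xi_0$, which proves the claim.

Draw $A\in\RR^{d\times q}$ with independent standard Gaussian entries. The least singular value of a $q\times q$ matrix is at least $q^{-1/2}$ times the least distance from a column to the span of the others. For a Gaussian matrix it is therefore below $s$ with probability at most $q^{3/2}s$, and deleting columns can only increase it. Apply this to the restrictions of $A^T$ to the spaces $E_i+E_l$, which have dimension at most $q$. Together with Markov's inequality for $\|A\|$, this shows that with probability at least $1-\delta$,
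\begin{equation}\label{eq:embed}
\|A\|\preceq1,\qquad \|\xi\|\preceq\|A^T\xi\|\quad\text{for all }i,l\text{ and }\xi\in E_i+E_l .
\end{equation}
We work on this event.

On $\RR^q$, let $\Psi(y)=\prod_j\psi(y_j)$, so that $\widehat\Psi(\omega)=\prod_j\chi(\omega_j)$. Define $f^\flat(x)=\int\Psi(y)f(x+tAy)\dd y$. For $0<t\le1$ we have $|f^\flat-f|\preceq t$ on $B_1$. Fix $t=N^{-O(1)}$, independently of $T$, so that this error is at most $\eps/3$. For $m\in\ZZ^q$, let
\[
f_m(x)=\int\Psi(y)e^{-\ii m^Ty}f^\flat(x+T^2Ay)\dd y .
\]
Then $\widehat{f_m}(\xi)=\widehat\Psi(T^2A^T\xi-m)\widehat\Psi(tA^T\xi)\widehat f(\xi)$. Consequently $f^\flat=\sum_mf_m$, where the sum is over $\|m\|_\infty\le T^2/t+1$. The number of terms is $\preceq T^{2q}$.

Each value of $f_m$ is an integral over $\RR^{2q}$ against a Schwartz kernel whose $L^1$ norm depends only on $q$. As in Lemma \ref{lem:eval}, a Riemann sum computes it on $B_{T^2}$ to within $\theta/T$ in time $(NT)^{O(1)}$, provided that the oracle error is at most a small constant times $\theta/T$. Call the computed value $\tilde f_m$.

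Suppose that $f_m\ne0$, and pick $\xi_m$ in the support of $\widehat{f_m}$. By \eqref{eq:embed}, $\|\xi_m\|\preceq1$, and the whole support lies within $\beta/T^2$ of $\xi_m$ for some $1\le\beta\preceq1$. If $f_m=0$, take $\xi_m=0$. The function $g_m(x)=e^{-\ii\xi_m^Tx}f_m(x)$ satisfies $|g_m(x)|\preceq(T^2+\|x\|)^p$.

Let $\nu$ be a unit vector and $s=T^2/(8\beta)$. The multiplier $\chi(s\nu^T\xi)$ equals $1$ near the support of $\widehat{g_m}$, so $g_m(x)=\int\psi_s(y)g_m(x+y\nu)\dd y$. Moving derivatives onto $\psi_s$ gives
\begin{equation}\label{eq:bernstein}
|\partial_\nu^jg_m(x)|\preceq T^{2p-2j}\qquad(x\in B_{T^2},\ 0\le j\le J+1).
\end{equation}
In particular, the Taylor polynomial $P_m$ of $g_m$ at the origin, of degree $J$, satisfies
\begin{equation}\label{eq:taylor}
|g_m-P_m|\preceq T^{2p-J-1}=\theta/T\quad\text{on }B_{(J+1)T}.
\end{equation}

\paragraph*{Learning one bucket.}
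Let $\mathcal X=\{\alpha\in\ZZ_{\ge0}^d:\sum_j\alpha_j\le J\}$, a set of at most $(d+1)^J$ points. A polynomial $P$ of degree at most $J$ is recovered from its values on $\mathcal X$ by Newton's formula
\[
P(x)=\sum_{\alpha\in\mathcal X}\Delta^\alpha P(0)\prod_j\binom{x_j}{\alpha_j},
\]
where $\Delta^\alpha$ denotes the iterated forward difference. It follows that
\begin{equation}\label{eq:newton}
\sup_{B_{J+1}}\big(|P|+\|\nabla P\|\big)\preceq\max_{\mathcal X}|P| .
\end{equation}

Let $\mu$ be the maximum of $|\tilde f_m|$ on $T\mathcal X$, attained at $x^*$. By \eqref{eq:taylor}, and by \eqref{eq:newton} applied to $x\mapsto P_m(Tx)$,
\begin{equation}\label{eq:envelope}
|P_m|+T\|\nabla P_m\|\preceq\mu+\theta/T\quad\text{on }B_{(J+1)T}.
\end{equation}
If $\mu<\theta$, then $|f_m|\preceq\theta$ on $B_1$, and we set $h_m=0$.

Suppose that $\mu\ge\theta$. For $y\in B_1$, \eqref{eq:taylor} and \eqref{eq:envelope} give $|g_m(x^*+y)-g_m(x^*)|\preceq\mu/T$. Hence
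\[
\left|\frac{\tilde f_m(x^*+y)}{\tilde f_m(x^*)}-e^{\ii\xi_m^Ty}\right|\preceq\frac1T .
\]
Take $y$ to be $\lambda$ times each coordinate vector in turn, where $\lambda=N^{-O(1)}\le1$ is small enough to ensure $\lambda\|\xi_m\|\le1$. The arguments of these ratios, divided by $\lambda$, form a vector $\zeta_m$ with $\|\zeta_m-\xi_m\|\preceq1/T$.

Let $g_m^*(x)=e^{-\ii\zeta_m^Tx}f_m(x)=e^{\ii(\xi_m-\zeta_m)^Tx}g_m(x)$. By the Leibniz rule and \eqref{eq:bernstein},
\[
|\partial_\nu^{J+1}g_m^*|\preceq\sum_{j=0}^{J+1}T^{-(J+1-j)}T^{2p-2j}\preceq\theta/T\quad\text{on }B_{J+1}.
\]
So on $B_{J+1}$, the function $g_m^*$ differs from a polynomial of degree at most $J$ by $\preceq\theta/T$. Let $Q_m$ be the polynomial of degree at most $J$ that interpolates $e^{-\ii\zeta_m^Tx}\tilde f_m(x)$ on $\mathcal X$, and set $h_m(x)=e^{\ii\zeta_m^Tx}Q_m(x)$. By \eqref{eq:newton}, $|h_m-f_m|\preceq\theta/T$ on $B_1$.

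\paragraph*{The proof of Theorem \ref{thm:multi}.}
In both cases $|h_m-f_m|\preceq\theta$ on $B_1$. Summing over $m$,
\[
\sup_{B_1}\Big|\sum_mh_m-f^\flat\Big|\preceq T^{2q}\theta=\frac1T .
\]
Choose $T=N^{O(1)}$ so that this error is at most $\eps/3$. The running time and the inverse of the permitted oracle error are then $N^{O(1)}$.

Finally, the coefficients of the $Q_m$ are bounded by $N^{O(1)}$. Replacing each variable $x_j$ in $Q_m$ by $\sin(\gamma x_j)/\gamma$, for a small enough $\gamma=N^{-O(1)}$, thus changes $\sum_mh_m$ by at most $\eps/3$ on $B_1$. Expanding the sines into exponentials and taking the real part gives a cosine network of width $N^{O(1)}$ and uniform error at most $\eps$. \qed

\subsection{Proof of Proposition \ref{pro:tight}}
\begin{proof}
In both parts we draw $f=\pm f_0$, with a random $f_0\ge0$ and an independent uniform sign. Fix the coins of the algorithm. Let $x_1,\dots,x_Q$ be its queries and $h_0$ its output when every answer is zero. These do not depend on $f$.

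We will show that with probability at least $7/8$ over $f_0$, the oracle does answer zero at all these points, for both signs. The output is then $h_0$, and for at least one sign its uniform error is at least $\sup_{B_1}f_0$. Averaging over the coins and then fixing $f$ gives the claimed probability $7/16$.

(a) Let $m=\lfloor n/3\rfloor$ and $w=m\eta/\ell$. Draw $x_0$ uniformly from $B_1$ and $v_1,\dots,v_m$ uniformly from the unit sphere, all independently. Put
\[
f_0(x)=\frac1m\sum_{i=1}^m\big(w-|v_i^T(x-x_0)|\big)_+ .
\]
Each summand is a combination of three ReLU neurons. The function $f_0$ is $1$-Lipschitz, and $f_0(x_0)=w$. The oracle answers $0$ when $|f(x)|\le\eta$, and answers $f(x)$ otherwise.

Fix a point $x$. The probability that $\|x-x_0\|\le1/2$ is at most $2^{-d}$. Given any other $x_0$, the summands are independent, and by \eqref{eq:sphere} each is nonzero with probability at most $2w\sqrt d$. The inequality $f_0(x)>\eta$ requires at least $\ell$ nonzero summands. This has probability at most
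\[
(2mw\sqrt d)^\ell\le(n^2\eta\sqrt d)^\ell\le\eta^{\ell/2}.
\]
Some answer is therefore nonzero with probability at most $Q(2^{-d}+\eta^{\ell/2})\le1/8$.

(b) Let $f_0(x)=(v^Tx-1/2)_+$ with $v$ uniform on the unit sphere, so that $f_0(v)=1/2$. By \eqref{eq:sphere}, a fixed query in $B_\rho$ has a nonzero answer with probability at most $e^{-d/(8\rho^2)}$. A union bound over the $Q$ queries finishes the proof.
\end{proof}

\section{Concluding Remark}
We have shown that every two-layer network with Lipschitz activations can be learned uniformly from noisy queries in polynomial time. The cost depends on the dimension, the width and the Lipschitz constant of the network, and not on how its neurons are arranged. No such statement holds for three layers. The ReLU network $(1/2-\|x-x_0\|_1)_+$ vanishes outside a ball of radius $1/2$ about $x_0$, so locating it takes $2^{\Omega(d)}$ queries; see \cite{BGV23} for sharper lower bounds of this type.

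Two questions remain. First, the norm of our queries exceeds the lower bound of Proposition \ref{pro:tight}(b) by a factor $N^{O(1)}$, and we have not determined the smallest radius at which a two-layer hypothesis can be found efficiently. Second, our exponents in $n$ and $1/\eps$ are large, and it would be useful to find the optimal query complexity in these parameters.

\begin{thebibliography}{DKKTZ24}

\bibitem[BGV23]{BGV23}
J.~Berner, P.~Grohs, and F.~Voigtlaender.
Learning ReLU networks to high uniform accuracy is intractable.
In \emph{ICLR}, 2023.

\bibitem[CKM21]{CKM21}
S.~Chen, A.~R. Klivans, and R.~Meka.
Efficiently learning any one hidden layer ReLU network from queries.
arXiv:2111.04727, 2021.

\bibitem[CKPS16]{CKPS16}
X.~Chen, D.~M. Kane, E.~Price, and Z.~Song.
Fourier-sparse interpolation without a frequency gap.
In \emph{FOCS}, 2016.

\bibitem[DG23]{DG23}
A.~Daniely and E.~Granot.
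An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network.
In \emph{ICLR}, 2023.

\bibitem[DKKTZ24]{DKKTZ24}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Agnostically learning multi-index models with queries.
In \emph{FOCS}, 2024. arXiv:2312.16616.

\bibitem[DKKZ20]{DKKZ20}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, and N.~Zarifis.
Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks.
In \emph{COLT}, 2020.

\bibitem[DV21]{DV21}
A.~Daniely and G.~Vardi.
From local pseudorandom generators to hardness of learning.
In \emph{COLT}, 2021.

\bibitem[ES16]{ES16}
R.~Eldan and O.~Shamir.
The power of depth for feedforward neural networks.
In \emph{COLT}, 2016.

\bibitem[FVD21]{FVD21}
M.~Fornasier, J.~Vyb\'iral, and I.~Daubechies.
Robust and resource efficient identification of shallow neural networks by fewest samples.
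\emph{Information and Inference}, 10(2), 2021.

\bibitem[GKL06]{GKL06}
K.~Guo, G.~Kutyniok, and D.~Labate.
Sparse multidimensional representations using anisotropic dilation and shear operators.
In \emph{Wavelets and Splines: Athens 2005}. Nashboro Press, 2006.

\bibitem[HIKP12]{HIKP12}
H.~Hassanieh, P.~Indyk, D.~Katabi, and E.~Price.
Nearly optimal sparse Fourier transform.
In \emph{STOC}, 2012.

\bibitem[II86]{II86}
H.~Imai and M.~Iri.
An optimal algorithm for approximating a piecewise linear function.
\emph{Journal of Information Processing}, 9(3):159--162, 1986.

\bibitem[Liu25]{Liu25}
A.~Liu.
Provably extracting the features from a general superposition.
arXiv:2512.15987, 2025.

\bibitem[MSDH19]{MSDH19}
S.~Milli, L.~Schmidt, A.~D. Dragan, and M.~Hardt.
Model reconstruction from model explanations.
In \emph{FAT*}, 2019.

\bibitem[TZJRR16]{TZJRR16}
F.~Tram\`er, F.~Zhang, A.~Juels, M.~K. Reiter, and T.~Ristenpart.
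Stealing machine learning models via prediction APIs.
In \emph{USENIX Security}, 2016.

\bibitem[Wu23]{Wu23}
L.~Wu.
Embedding inequalities for Barron-type spaces.
arXiv:2305.19082, 2023.

\end{thebibliography}

\end{document}
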